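# The price of convex census constraints: Additive and independent of table size

Claude

*Autonomous unpublished manuscript*

**Census tables must be nonnegative and consistent, and enforcing these constraints can make published statistics far less accurate than the best linear unbiased estimator (BLUE). We developed BlueBridge, a postprocessing algorithm for Gaussian measurements under any compact convex constraint set. Given $J$ squared-error metrics fixed in advance, it outputs one feasible real-valued dataset. On every true dataset and every metric, its mean squared error exceeds that of the BLUE by at most $5.2\ln(eJ)$ times the variance of the metric's single noisiest direction, however many cells the metric covers. No estimator can lower the constant below 2 as $J$ grows. The result extends, with a larger constant, to discrete Gaussian noise of sufficient variance. Under nested constraints like those of the Census, integer output costs a further factor $1+10\rho$ at privacy budget $\rho$.**

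The 2020 U.S. Census protected respondents by adding noise to billions of counts and then fitting one dataset to the noisy measurements. The Census Bureau fitted this dataset with the TopDown algorithm (1). Ghazi, Kamath, Kumar, Manurangsi and Sealfon (2) obtained substantially better accuracy with BlueDown, which builds on an efficient computation of the BLUE. Their optimality theorem covers equality constraints. The step that enforces nonnegativity and occupancy bounds is heuristic and has no accuracy guarantee.

That step matters. Nonnegativity pushes small counts upward, and the resulting biases accumulate when counts are added together (3). Some loss is unavoidable. Abowd et al. (4) proved an uncertainty principle: a private nonnegative dataset with an accurate total must inflate the squared error of some component count by a logarithmic factor.

Two general guarantees were known for postprocessing. If only one squared-error metric matters, projecting the BLUE onto the constraint set in that metric loses nothing (5). If many metrics matter, one can minimize the largest normalized distance to the BLUE (4, 6), but the triangle inequality then loses a factor of four in squared error, even on very large tables. A factor of four in variance is equivalent to three quarters of the privacy budget. Since a census must serve many uses with one dataset, this leaves open whether its constraints force a substantial tradeoff among them.

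We proved that for convex constraints the tradeoff is small. One feasible dataset can match the BLUE on all metrics at once, with leading constant one. A whole table pays only the logarithmic penalty that the uncertainty principle already imposes on a single count.

### Measurements, constraints and metrics

The true counts $x^\star$ lie in a known compact convex set $K$, and we observe linear queries of $x^\star$ with Gaussian noise. Let $\hat x$ be the BLUE, which usually lies outside $K$.

A *metric* $\|\cdot\|_j^2$ is any weighted sum of squared errors of linear queries. Examples are county counts by race, the populations of all voting districts, and one count in one town. Metrics need not follow the geographic hierarchy.

Two numbers describe the BLUE's error on metric $j$. Its mean squared error $B_j$ is the trace of the covariance matrix of the weighted queries. The variance $\sigma_j^2$ of its noisiest direction is the largest eigenvalue of that matrix. We call $B_j/\sigma_j^2$ the *effective size* of the metric. For uncorrelated cells of equal variance, it is the number of cells.

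### Matching the BLUE on every metric

BlueBridge outputs $\tilde x\in K$ such that, for every $x^\star\in K$ and every $j\le J$,

$$\mathbb E\|\tilde x-x^\star\|_j^2\;\le\;B_j+5.2\,\sigma_j^2\ln(eJ)$$

(Theorem 1, Supplementary Materials). The expectation is over the noise and the algorithm's coins. No model of the population is assumed, and no further privacy budget is spent.

**Replaying the noise.** Projection in a weighted sum of the metrics does well on that weighted sum. The difficulty is to find out which individual metrics it harms without seeing $x^\star$. By adding a synthetic Brownian bridge to $\hat x$, we turn one release into a stream of independent noisy observations of $x^\star$. At each step the algorithm projects the running average onto $K$ and tests the result against the next observation. It then raises the weights of the metrics on which the projection moved away from the truth.

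**Cancelling the replay.** The synthetic noise would add error to every cell, and hence an excess proportional to table size. We remove it by running the procedure twice, with opposite signs of the bridge, and averaging. The average is feasible because $K$ is convex. The synthetic noise cancels exactly, leaving the BLUE minus an average of projection residuals. The tests already performed control the effect of those residuals.

### Enforcing census requirements

The Census uses discrete Gaussian noise. The guarantee then holds with a larger constant and a correction that decays exponentially in the noise variances (Theorem 2).

Microdata also require integer counts. The Census constraints bound sums over nested sets of cells. For such constraints we give an unbiased rounding that stays feasible and adds at most $10\rho B_j$ to every metric (Theorem 3). Here $\rho$ is the zero-concentrated privacy parameter for adding or removing one person. This cost vanishes under strong privacy, but the bound is weak at the large budget used in 2020.

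### Accuracy guarantees

The following statements concern continuous Gaussian noise and real-valued output.

**Large tables.** The relative excess is at most $5.2\ln(eJ)$ divided by the effective size. The evaluation in (2) uses 48 combinations of level and query type. With $J=48$, the excess is below 1% on any metric of effective size at least 2,600. With $J=10^{12}$, it is still less than $150\sigma_j^2$.

**Individual counts.** Suppose the metrics are single linear queries. On every dataset, at most a fraction $e^{1-u/5.2}$ of them have mean squared error above $1+u$ times their BLUE variance. These queries can include the average over any publicly specified group of places, which limits the systematic bias of that group.

**Sparse tables.** Constraints can also improve accuracy. Projection in one metric gains at least the squared distance from $\hat x$ to $K$. For any $\eta\in(0,1]$, BlueBridge can retain a fraction $1-\eta$ of this gain on all metrics at once, with $9/\eta^2$ in place of 5.2.

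**Absolute error.** The evaluations in (1, 2) use $\ell_1$ error. When the effective size of a table is sufficiently large compared with $\ln(eJ)$, we obtain at most 1.13 times the BLUE's expected $\ell_1$ error (Corollary 1).

**Optimality.** For every table size there are instances on which any feasible estimator has excess at least $(2-o(1))\sigma_j^2\ln J$ (Theorem 4). The worst-case price of convex constraints is therefore $\Theta(\sigma_j^2\log J)$. By comparison, the least-squares step of TopDown and BlueDown can lose a factor linear in the number of places (§6).

### Outlook

Privacy budgets are much easier to plan for linear estimators, whose variances are known in advance, than for constrained ones, whose errors depend on the confidential data. Our results show that such a plan remains valid for large tables after convex constraints are enforced, for any Gaussian measurement design.

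We have not run BlueBridge on census data, and we do not claim that it beats BlueDown on the benchmarks of (2). Metrics must be public, so groups defined by their confidential population are not covered. We do not know whether the factor 1.13 for absolute error can be lowered to one.

---

## Supplementary Materials

### Materials and Methods

**Input measurements.** We observe $Wx^\star+\xi$, where $x^\star\in\mathbb R^N$ lists the counts for each block and demographic bucket. The matrix $W$ has full column rank. Except in §3, $\xi\sim N(0,\Sigma)$ with $\Sigma$ known and positive definite. Counts for larger geographies are sums of block counts, so hierarchical consistency is automatic.

**Invariants and constraints.** We know that $x^\star\in K$, where $K$ is a compact convex subset of an affine space $\{x:Rx=r\}$. Let $\hat x$ be the generalized least-squares estimator subject to $Rx=r$. This is the BLUE (2, Lemma 2). It has law $N(x^\star,V)$, and the range of $V$ is the null space of $R$.

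**Accuracy metrics.** Metric $j$ is given by a positive semidefinite matrix $H_j$. We write $\langle u,v\rangle_j=u^\top H_jv$, and we write $|\cdot|$ for the Euclidean norm. Put

$$B_j=\operatorname{tr}(H_jV),\qquad \sigma_j^2=\lambda_{\max}(V^{1/2}H_jV^{1/2}).$$

If $\sigma_j=0$, every feasible output has zero error on metric $j$, so we discard that metric. For $\eta\in(0,1]$, define the *excess* of an estimator $\tilde x$ by

$$\mathcal E_j=\mathbb E\|\tilde x-x^\star\|_j^2+(1-\eta)\,\mathbb E\|\tilde x-\hat x\|_j^2-\mathbb E\|\hat x-x^\star\|_j^2.$$

For $\eta=1$, this is the difference in mean squared error. For $\eta<1$, a bound on $\mathcal E_j$ also gives the gain described in the main text, because $\|\tilde x-\hat x\|_j$ is at least the distance from $\hat x$ to $K$ in metric $j$.

**Parameters.** The algorithm takes priorities $\pi_j>0$ summing to one, scales $\tau_j\ge\sigma_j^2$, and a tolerance $\kappa\in(0,1]$. Set

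$$D=\max_j B_j/\tau_j,\qquad T=\big\lceil 16(D+2\ln J+8)^2/\kappa\big\rceil .$$

The main text uses $\pi_j=1/J$, $\tau_j=\sigma_j^2$ and $\kappa=1$.

### Supplementary Text

In §1 we prove two elementary inequalities. In §2 we give the algorithm and prove the main theorem. Sections §3 and §4 treat discrete noise and integrality, and §5 proves the lower bound. Sections §6–§8 discuss existing algorithms, efficiency and related work.

#### §1. Technical background

**Lemma 1.** *Let the random vector $g$ satisfy $\mathbb Ee^{\langle v,g\rangle}\le e^{|v|^2/2}$ for all $v$. If $0\preceq Q_j\preceq I$ and $\operatorname{tr}Q_j\le D$ for $j\le J$, then*

$$\mathbb E\max_j(g^\top Q_jg)^2\le(2D+4\ln J+6)^2.$$

*Proof.* Let $n$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{g^\top Q_jg/4}=\mathbb Ee^{\langle Q_j^{1/2}n,\,g\rangle/\sqrt2}\le\mathbb Ee^{n^\top Q_jn/4}=\det(I-Q_j/2)^{-1/2}\le e^{D/2}.$$

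Hence the maximum exceeds $2D+4\ln J+u$ with probability at most $e^{-u/4}$. An exponential variable of mean 4 has $L^2$ norm $\sqrt{32}<6$. ∎

**Lemma 2.** *If $v,\Gamma\ge0$ and $(u-v)^2\le v\Gamma$, then $e^u\le ue^{2v}+e^{2\Gamma^2}$.*

*Proof.* Since $e^u-1\le ue^u$, there is a $c$ between $u$ and $2v$ such that

$$e^u-1-ue^{2v}\le u(e^u-e^{2v})=u(u-2v)e^c\le v(\Gamma-v)e^c.$$

If $v\ge\Gamma$, the right side is nonpositive. Otherwise $c\le2\Gamma$, and the right side is at most $\Gamma^2e^{2\Gamma}/4$. Finally,

$$e^{2\Gamma^2}-1\ge2\Gamma^2e^{\Gamma^2}\ge2\Gamma^2e^{2\Gamma-1}\ge\Gamma^2e^{2\Gamma}/4.\qquad∎$$

#### §2. The BlueBridge algorithm

Choose coordinates on $\{Rx=r\}$ in which $V=I$. Then $\hat x=x^\star+g$ with $g$ standard Gaussian. Divide metric $j$ by $\tau_j$. In these units its matrix $Q_j$ satisfies $Q_j\preceq I$ and $\operatorname{tr}Q_j\le D$. The algorithm and the proofs of Theorems 1 and 2 use normalized units. The theorems are stated in the original units.

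Let $t_0=1-\eta/2$, $t_T=1$, $\delta=(t_T-t_0)/T$ and $t_k=t_0+k\delta$. For $0\le k<T$, put

$$\alpha_k=2\Big(1-\frac{t_0}{t_k}\Big)\in[0,1],\qquad a_k=\frac{C\delta\alpha_k}{2t_k},$$

where $C$ is chosen so that $\sum_ka_k=1$.

**Algorithm 1 (BlueBridge).**

1. Draw a standard vector Brownian bridge $(\beta_t)_{0\le t\le1}$ at the times $t_k$.
2. For each sign $\pm$, set $y_k=\hat x\pm\beta_{t_k}/t_k$ and $M_{j,0}=1$. For $k=0,\dots,T-1$:
   - Let $w_j$ be proportional to $\pi_jM_{j,k}$, with $\sum_jw_j=1$. Let $z_k\in K$ minimize
   $$F_k(z)=\sum_jw_j\exp\big(2\delta\alpha_k\|y_k-z\|_j^2\big).$$
   - Let $d_k=y_k-z_k$, and update
   $$\ln M_{j,k+1}=\ln M_{j,k}+\alpha_k\langle d_k,\;t_{k+1}y_{k+1}-t_ky_k-\delta z_k\rangle_j-\tfrac12\delta\alpha_k^2\|d_k\|_j^2 .$$
3. Output $\tilde x=\frac12\sum_ka_k(z_k^++z_k^-)$.

Exact minimization is unnecessary. We need only that $z_k\in K$ is a measurable function of $y_0,\dots,y_k$ satisfying

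$$\langle\nabla F_k(z_k),z_k-z\rangle\le2\kappa/T\qquad\text{for all }z\in K.\tag{S1}$$

**Theorem 1.** *Let the noise be Gaussian and let $K$ be compact and convex. Put $C_1=5.2$, and $C_\eta=9/\eta^2$ for $\eta<1$. The output of Algorithm 1 lies in $K$, and for every $x^\star\in K$,*

$$\sum_j\pi_j\exp\Big(\frac{\mathcal E_j}{C_\eta\tau_j}\Big)\le e^\kappa.\tag{S2}$$

*In particular, $\mathcal E_j\le C_\eta\tau_j\big(\ln(1/\pi_j)+\kappa\big)$ for every $j$.*

The bound on individual counts in the main text is Markov's inequality applied to (S2), since $\sigma_j^2=B_j$ for a single query.

*Proof.* The output is a convex combination of points of $K$. The two runs have the same joint law with $g$, so it suffices to analyze the run with sign $+$.

The process $b_t=tg+\beta_t$ is a standard Brownian motion with $b_1=g$. Let $\mathcal F_k$ be generated by this process up to time $t_k$, and put $g_k=y_k-x^\star=b_{t_k}/t_k$. The quantities $w$, $z_k$ and $d_k$ at step $k$ are $\mathcal F_k$-measurable. Moreover,

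$$t_{k+1}y_{k+1}-t_ky_k=\delta x^\star+(b_{t_{k+1}}-b_{t_k}),\qquad\mathbb E[g\mid\mathcal F_k]=t_kg_k.\tag{S3}$$

Because $K$ is bounded, every $\ln M_{j,k}$ is integrable. Let $\Psi_k=\sum_j\pi_jM_{j,k}$. We prove three claims:

- **(C1)** $\mathbb E\ln\Psi_T\le\kappa$.
- **(C2)** $\mathcal E_j\le C\,\mathbb E\ln M_{j,T}$ for every $j$.
- **(C3)** $C\le C_\eta$.

By (C2), convexity of log-sum-exp, and (C1),

$$\ln\sum_j\pi_je^{\mathcal E_j/C}\le\mathbb E\ln\Psi_T\le\kappa.$$

By (C3), the map $s\mapsto s^{C/C_\eta}$ is concave, so Jensen's inequality gives (S2).

*(C1) The total weight barely grows.* Fix $k$ and define

$$u_j=\delta\alpha_k\langle d_k,x^\star-z_k\rangle_j,\qquad v_j=\delta\alpha_k\|d_k\|_j^2,\qquad\Gamma_k=\delta\max_j\|g_k\|_j^2.$$

Since $Q_j\preceq I$, we have $|Q_jd_k|^2\le\|d_k\|_j^2$. Thus (S3) and the Gaussian moment generating function give

$$\mathbb E[M_{j,k+1}/M_{j,k}\mid\mathcal F_k]\le e^{u_j}.\tag{S4}$$

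Since $x^\star-z_k=d_k-g_k$, the Cauchy–Schwarz inequality gives $(u_j-v_j)^2\le v_j\Gamma_k$. Taking $z=x^\star$ in (S1) gives $4\sum_jw_je^{2v_j}u_j\le2\kappa/T$. Lemma 2 now yields

$$\mathbb E[\Psi_{k+1}/\Psi_k\mid\mathcal F_k]\le\sum_jw_je^{u_j}\le\frac\kappa{2T}+e^{2\Gamma_k^2}\le\exp\Big(\frac\kappa{2T}+2\Gamma_k^2\Big).$$

The vector $\sqrt{t_k}\,g_k$ is standard Gaussian, and $\delta/t_k\le1/T$. So Lemma 1 gives $\mathbb E\Gamma_k^2\le(2D+4\ln J+6)^2/T^2$. Take logarithms, apply Jensen's inequality and sum over $k$. Since $\Psi_0=1$,

$$\mathbb E\ln\Psi_T\le\frac\kappa2+\frac{8(D+2\ln J+3)^2}T\le\kappa.$$

*(C2) Each weight bounds its metric's excess.* Since $y_k^++y_k^-=2\hat x$,

$$\bar d:=\hat x-\tilde x=\tfrac12\sum_ka_k(d_k^++d_k^-).$$

Expanding $\tilde x-x^\star=g-\bar d$ and using $2-\eta=2t_0$, we get

$$\mathcal E_j=\mathbb E\big[2t_0\|\bar d\|_j^2-2\langle g,\bar d\rangle_j\big]\le\sum_ka_k\,\mathbb E\big[2t_0\|d_k\|_j^2-2\langle g,d_k\rangle_j\big].\tag{S5}$$

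The inequality uses convexity of the squared seminorm and the symmetry of the two runs. By (S3), we may replace $g$ in the $k$th term by $t_kg_k=t_k\big(d_k-(x^\star-z_k)\big)$. The right side of (S5) becomes

$$\sum_k2t_ka_k\,\mathbb E\Big[\langle d_k,x^\star-z_k\rangle_j-\Big(1-\frac{t_0}{t_k}\Big)\|d_k\|_j^2\Big]
=C\sum_k\delta\,\mathbb E\Big[\alpha_k\langle d_k,x^\star-z_k\rangle_j-\frac{\alpha_k^2}2\|d_k\|_j^2\Big].\tag{S6}$$

The Brownian increments in the update rule have conditional mean zero. Hence (S6) equals $C\,\mathbb E\ln M_{j,T}$.

*(C3) The constant.* The number $1/C$ is a left Riemann sum of $f(t)=(t-t_0)/t^2$, which is increasing on $[t_0,1]$. Put $\ell=t_T-t_0$. The integral of $f$ over $[t_0,t_T]$ is at least $\ell^2/(2t_T^2)$. The sum falls short of the integral by at most $\delta f(t_T)=\ell^2/(Tt_T^2)$. Therefore

$$\frac1C\ge\Big(1-\frac2T\Big)\int_{t_0}^{t_T}f\ge\Big(1-\frac2T\Big)\frac{\ell^2}2.\tag{S7}$$

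Since $T\ge1024$ and $\ell=\eta/2$, we have $C\le9/\eta^2$. For $\eta=1$ the integral equals $\ln2-\frac12$, so $C\le5.2$. ∎

**Corollary 1 (Absolute error).** *Let the queries $q_i$ of a table have BLUE standard deviations $\omega_i>0$. Put $S=\sum_i\omega_i$ and $c=\sqrt{2/\pi}$, so that the BLUE has expected $\ell_1$ error $cS$. Suppose metric $j$ is $\|v\|_j^2=\sum_i(q_i^\top v)^2/\omega_i$. In the setting of Theorem 1, with $\eta\le\frac12$, $\kappa=1$ and $\tau_j=\sigma_j^2$,*

$$\mathbb E\sum_i|q_i^\top(\tilde x-x^\star)|\le\Big(\frac{1+c}2+\eta\Big)S+\frac{9\sigma_j^2\ln(e/\pi_j)}{\eta^2}.$$

Note that $(1+c)/(2c)<1.127$.

*Proof.* For real $p,h$ and $\omega>0$, maximizing a quadratic in $|p|$ shows that $|p|-(p^2-ph)/\omega\le(\omega+|h|)^2/(4\omega)$. Equivalently,

$$|p|\le\frac{(\omega+|h|)^2}{4\omega}+\frac{p^2+(p-h)^2-h^2}{2\omega}.$$

Apply this with $p=q_i^\top(\tilde x-x^\star)$, $h=q_i^\top(\hat x-x^\star)$ and $\omega=\omega_i$. Summing and taking expectations bounds the $\ell_1$ error by

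$$\tfrac{1+c}2S+\tfrac12\big(\mathcal E_j+\eta\,\mathbb E\|\tilde x-\hat x\|_j^2\big).$$

Let $X=9\sigma_j^2\ln(e/\pi_j)/\eta^2$. Theorem 1 gives $\mathcal E_j\le X$. Since $B_j=S$, the definition of $\mathcal E_j$ then gives $\mathbb E\|\tilde x-\hat x\|_j^2\le2(S+X)$. Substituting both bounds proves the claim. ∎

#### §3. Discrete Gaussian noise

Now let the noise coordinates be independent, with $\Pr[\xi_i=n]\propto e^{-n^2/(2s_i^2)}$ for $n\in\mathbb Z$. Define $\hat x$, $V$, $B_j$ and $\sigma_j$ using $\Sigma=\operatorname{diag}(s_i^2)$. We make three changes to Algorithm 1:

- Stop at $t_T=1-\eta/4$.
- Divide metric $j$ by $4\tau_j$, so that $Q_j\preceq I/4$.
- Replace the coefficient $\frac12$ in the update rule by $\frac14$.

**Theorem 2.** *Suppose $\eta s_i^2\ge\frac12$ for all $i$, and let $\zeta^2=256\sum_is_i^2e^{-\pi^2\eta s_i^2}$. The modified algorithm outputs a point of $K$, and for every $x^\star\in K$,*

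$$\sum_j\pi_j\exp\Big(\frac{\eta^2\mathcal E_j}{130\,\tau_j}\Big)\le e^{\kappa+\zeta^2}.$$

For example, if $\eta=1$ and every $s_i^2\ge3.1$, then $\zeta^2<1$ even with $1.6\times10^{10}$ measurements.

*Proof.* Let $\bar\xi_i=\xi_i/s_i$. In normalized coordinates, $g$ is an orthogonal projection of $\bar\xi$. We may regard the algorithm's bridge as the same projection of a bridge $\bar\beta$ in measurement space. Put $\bar b_t=t\bar\xi+\bar\beta_t$, and let $\mathcal F_k$ be generated by this process up to time $t=t_k$.

By Bayes' rule, the coordinates of $\bar\xi$ are independent given $\mathcal F_k$. Coordinate $i$ gives the point $u\in s_i^{-1}\mathbb Z$ weight $\exp\big(-(u-\bar b_{t,i})^2/(2(1-t))\big)$. By Poisson summation, the normalizer, as a function of the center $m=\bar b_{t,i}$, is proportional to

$$\theta_i(m)=1+2\sum_{n\ge1}q_i^{n^2}\cos(2\pi ns_im),\qquad q_i=e^{-2\pi^2s_i^2(1-t)}\le e^{-\pi^2\eta s_i^2/2}<0.1.$$

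Thus $\theta_i\ge0.799$ and $|\theta_i'|\le4\pi(1.003)s_iq_i$, so $|(\ln\theta_i)'|\le16s_iq_i$. Completing the square and applying Cauchy–Schwarz gives

$$\mathbb E\big[e^{\langle h,\bar\xi-\bar b_t\rangle}\mid\mathcal F_k\big]=e^{(1-t)|h|^2/2}\prod_i\frac{\theta_i(\bar b_{t,i}+(1-t)h_i)}{\theta_i(\bar b_{t,i})}\le e^{(1-t)(|h|^2/2+\zeta|h|)}.$$

The next increment of $\bar b$ is $\frac\delta{1-t}(\bar\xi-\bar b_t)$ plus an independent Gaussian of covariance $\delta(1-\frac\delta{1-t})I$. Write $\Delta b$ for its projection. It follows that

$$\mathbb E[e^{\langle h,\Delta b\rangle}\mid\mathcal F_k]\le e^{\delta(|h|^2/2+\zeta|h|)},\quad\big|\mathbb E[\Delta b\mid\mathcal F_k]\big|\le\delta\zeta,\quad\big|\mathbb E[g\mid\mathcal F_k]-tg_k\big|\le(1-t)\zeta.\tag{S8}$$

The last two bounds come from letting $h\to0$ in the moment bounds.

Put $p_{jk}=\alpha_k\|d_k\|_j/2$, so that $|\alpha_kQ_jd_k|\le p_{jk}$. The penalty in the new update rule is $\delta p_{jk}^2$. By (S8), inequality (S4) holds with the extra factor $e^{\delta(\zeta p_{jk}-p_{jk}^2/2)}\le e^{\delta\zeta^2/2}$.

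The discrete Gaussian satisfies $\mathbb Ee^{v\xi_i}\le e^{v^2s_i^2/2}$ (7), so Lemma 1 still applies to $\sqrt{t_k}\,g_k$. Since $T\delta\le\frac14$, the proof of (C1) gives $\mathbb E\ln\Psi_T\le\kappa+\zeta^2/8$.

Inequality (S5) is unchanged. Using (S8) in place of (S3), we obtain

$$\frac{\mathcal E_j}C\le\sum_k\delta\,\mathbb E\Big[\alpha_k\langle d_k,x^\star-z_k\rangle_j-2p_{jk}^2+\frac{1-t_k}{t_k}\zeta p_{jk}\Big],$$

$$\mathbb E\ln M_{j,T}\ge\sum_k\delta\,\mathbb E\Big[\alpha_k\langle d_k,x^\star-z_k\rangle_j-p_{jk}^2-\zeta p_{jk}\Big].$$

Because $\zeta p/t_k-p^2\le\zeta^2$ for every $p$, these give $\mathcal E_j/C\le\mathbb E\ln M_{j,T}+\zeta^2/4$. Finally, (S7) with $\ell=\eta/4$ gives $4C\le130/\eta^2$. We conclude as in Theorem 1. ∎

#### §4. Handling integrality constraints

A family of sets is *laminar* if any two members are nested or disjoint. Suppose that

$$K=\{x:\ l_S\le x(S)\le u_S\text{ for all }S\in\mathcal S\},\tag{S9}$$

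where $x(S)=\sum_{a\in S}x_a$, the family $\mathcal S$ is laminar and contains all singletons, and the bounds are integers.

The constraints listed in (2) have this form. Singletons encode nonnegativity and structural zeros. Sets consisting of one housing type in one block encode the occupancy bounds, and these imply the bounds for larger regions. States and the nation encode the exact totals.

Let $A=\Sigma^{-1/2}W$, and let $\Delta$ be its largest column norm. The measurements satisfy $\rho$-zero-concentrated differential privacy for adding or removing one person, with $\rho=\Delta^2/2$.

**Theorem 3.** *Under (S9), a randomized polynomial-time algorithm maps any $z\in K$ to an integer point $Z\in K$ such that $\mathbb EZ=z$ and $\mathbb E\|Z-z\|_j^2\le5\Delta^2B_j$ for every $j$. Consequently, for Gaussian noise, rounding the output of Algorithm 1 (with $\eta=\kappa=1$, $\pi_j=1/J$ and $\tau_j=\sigma_j^2$) gives*

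$$\mathbb E\|Z-x^\star\|_j^2\le(1+10\rho)B_j+5.2\,\sigma_j^2\ln(eJ).$$

We first treat one metric.

**Lemma 3.** *For any $Q\succeq0$ and $z\in K$, one can sample in polynomial time an integer $Z\in K$ with $\mathbb EZ=z$ and $\mathbb E|Q^{1/2}A(Z-z)|^2\le4\Delta^2\operatorname{tr}Q$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$, padded with zeros. We move $z$ in steps of mean zero.

Suppose the current point has $m\ge1$ fractional coordinates. Call $S\in\mathcal S$ *tight* if its current sum is an integer. Remove from each tight set all its tight proper subsets. The resulting pieces are disjoint and have integer sums, so each contains either no fractional coordinate or at least two. Hence the vectors supported on the fractional coordinates and summing to zero on all tight sets form a space $U$ of dimension at least $m/2$.

Let $i=\lceil m/4\rceil$. Requiring $Av$ to be orthogonal to the first $i-1$ eigenvectors of $Q$ leaves a subspace of $U$ of dimension greater than $m/4$. The trace of $A^\top A$ on this subspace is at most $m\Delta^2$. The subspace therefore contains a unit vector $v$ with $|Av|^2\le4\Delta^2$, and then $|Q^{1/2}Av|^2\le4\Delta^2\lambda_i$.

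Move along $v$ or $-v$ until a new set becomes tight, choosing the direction so that the step has mean zero. Each step lowers $\dim U$, so there are at most $N$ steps. Every set sum stays between the floor and ceiling of its initial value. Thus the final point is an integer point of $K$.

Consider the potential $\sum_a\{z_a\}(1-\{z_a\})$, where braces denote the fractional part. It lies in $[0,m/4]$, and its expected decrease in a step equals the step's expected squared length. Let $L_i$ be the expected total squared length of the steps taken while $\lceil m/4\rceil=i$. Starting from the first time that $m\le4i$, the potential gives $L_1+\dots+L_i\le i$. Martingale increments are orthogonal, so summation by parts yields

$$\mathbb E|Q^{1/2}A(Z-z)|^2\le4\Delta^2\sum_i\lambda_iL_i\le4\Delta^2\sum_i\lambda_i.\qquad∎$$

*Proof of Theorem 3.* Write $\hat x-x^\star=G\Sigma^{-1/2}\xi$. Unbiasedness of $\hat x$ implies $GAv=v$ whenever $Rv=0$. Put $P_j=G^\top H_jG/B_j$, which has trace one. For any output $Z$ of Lemma 3,

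$$c_j:=\frac{\|Z-z\|_j^2}{\Delta^2B_j}=\frac{|P_j^{1/2}A(Z-z)|^2}{\Delta^2}\in[0,N^2].$$

Let $\gamma=1/(8N^2)$. Round the same point $z$ in each of $n=\lceil16N^2\ln(eJ)\rceil$ rounds. In each round, let the probability vector $w$ be proportional to $\exp(\gamma\sum c_j)$, where the sum runs over earlier rounds. Apply Lemma 3 with $Q=\sum_jw_jP_j$.

Given the past, $\mathbb E\sum_jw_jc_j\le4$. Also $e^{\gamma c_j}\le1+\frac98\gamma c_j$. So the logarithm of the total unnormalized weight starts at $\ln J$ and grows by at most $4.5\gamma$ per round in expectation. For each $j$, the expected average of $c_j$ over the rounds is therefore at most $4.5+\ln J/(\gamma n)\le5$. Output the result of a uniformly random round.

Every round is unbiased given $z$. When $z=\tilde x$, the mean squared errors of estimation and rounding therefore add. ∎

#### §5. A matching lower bound

The construction adapts the hard instance of (4), in which the whole population occupies one unknown cell.

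**Theorem 4.** *For every $\varepsilon\in(0,1)$, all sufficiently large $J$, and every integer $n\ge1$, there is an instance with the following properties. Each cell is measured with standard Gaussian noise. The constraints are bounds on individual cells and one exact total. There are $J$ metrics, each with $B_j=n-1/J$ and $\sigma_j^2\le1$. Every randomized estimator with values in $K$ satisfies*

$$\mathbb E\|\tilde x-x^\star\|_j^2\ge B_j+(2-\varepsilon)\ln J\qquad\text{for some }j\text{ and some }x^\star\in K.$$

*Proof.* Take $J$ nonnegative cells with exact total $a=\sqrt{(2-\varepsilon/2)\ln J}$, and $n-1$ further cells in $[0,2\pi\sqrt n]$. Metric $j$ is the sum of squared errors over cell $j$ and all the further cells. The stated values of $B_j$ and $\sigma_j$ follow directly.

Choose $j$ uniformly and put all of the mass $a$ in cell $j$. Draw the further cells independently from the squared-sine density on their interval, whose Fisher information is $1/n$. The van Trees inequality (8) bounds the Bayes risk of each further cell below by $1/(1+1/n)$. Together they contribute at least $n-2$.

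The measurements of the further cells are independent of $j$, so when estimating the first $J$ cells we may treat them as internal randomness. Let $y_1,\dots,y_J$ be the first $J$ measurements. Let $\mathbb E_j$ refer to their law given $j$, and $\mathbb E_0$ to the law $N(0,I)$. The likelihood ratio is $\Lambda_j=e^{ay_j-a^2/2}$. Since $0\le\tilde x_j\le a$,

$$\mathbb E_j\tilde x_j\le a\,{\Pr}_j\Big[\Lambda_j>\frac J{\ln J}\Big]+\frac J{\ln J}\,\mathbb E_0\tilde x_j.$$

Given $j$, we have $\ln\Lambda_j\sim N(a^2/2,a^2)$, so the probability tends to zero. Feasibility gives $\sum_{j\le J}\tilde x_j=a$. Hence the average of $\mathbb E_j\tilde x_j$ over $j$ is $o(a)$. By Jensen's inequality, cell $j$ contributes $(1-o(1))a^2$ on average.

The average risk is thus at least $n-2+(2-\varepsilon/2-o(1))\ln J$, where the $o(1)$ does not depend on $n$. ∎

#### §6. The TopDown and BlueDown algorithms

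A standard example shows that least squares in the measurement metric has no guarantee like Theorem 1. Consider one state with an exact total, one demographic bucket, and $2m$ counties measured with unit variance. Half of the counties are empty, and each of the others has population $m$.

On this tree, the least-squares stage of both algorithms returns $(y_i-\lambda)_+$, with $\lambda$ chosen to match the total. By the law of large numbers, $\lambda$ converges to the positive solution $\lambda_0$ of $\mathbb E(g-\lambda_0)_+=\lambda_0$, where $g\sim N(0,1)$.

The estimated population of the empty half is therefore $(\lambda_0+o(1))m$ in probability. Its mean squared error is $\Omega(m^2)$, whereas the BLUE's is $m/2$. If this region is one of $J$ listed metrics, BlueBridge achieves $O(m\ln(eJ))$.

#### §7. Efficiency

Algorithm 1 solves $2T$ smooth convex programs over $K$ to the accuracy (S1). Since $D\le N$, their number is polynomial in $N$, $\ln J$ and $1/\kappa$.

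Allowing a small relative excess makes the number independent of table size. For $\varepsilon\in(0,1]$, take $\eta=\kappa=1$, $\pi_j=1/J$ and

$$\tau_j=\max\Big\{\sigma_j^2,\ \frac{\varepsilon B_j}{5.2\ln(eJ)}\Big\}.$$

Theorem 1 then gives mean squared error at most $(1+\varepsilon)B_j+5.2\,\sigma_j^2\ln(eJ)$ using $O(\varepsilon^{-2}\ln^2(eJ))$ convex programs.

The change of coordinates in §2 need not be computed. The objective and the update involve only the metrics. The bridge can be generated by applying the linear part of the BLUE to synthetic measurement noise. On the Census hierarchy, the two-pass algorithm of (2) does this in time linear in the size of the tree.

#### §8. Additional related work

The closest work is that of Abowd et al. (4). They proved nearly matching bounds for a set of disjoint counts together with their sum, and they proposed methods without accuracy proofs for general workloads. Theorem 1 applies to arbitrary workloads and compact convex constraints. It also shows that their logarithmic penalty does not multiply the error of a large table.

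Statisticians have long known that constrained least squares can be worse than the unconstrained estimator on particular linear functions. Lee (9) showed this for tree orders. Shinozaki and Chang (10) showed that, for independent nonnegative means, it is at least as good on every linear function only in dimension at most four. Freyberger and Kappenberg (11) study how to choose the projection metric for a given loss under linear inequalities.

Our tools have several sources. Splitting a Gaussian observation with added noise is standard in aggregation (12), and the continuous-time version underlies stochastic localization (13). Averaging the iterates of exponential weights is the progressive mixture method of Barron, Catoni and Yang; see (14). Oracle inequalities with leading constant one are known for a single quadratic loss (15, 16). Experts that each carry their own loss appear in (17) and in multi-group learning (18). Antithetic Gaussian perturbations were used for cross-validation in (19). Lemma 3 combines iterated randomized rounding (20) with the removal of leading eigenvectors (21).

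The main new step is (C2). It compares a feasible estimator with an infeasible one at the original noise level. After the synthetic noise cancels, the excess error on each metric is bounded by a constant times the expected logarithm of that metric's weight, with no term that grows with the number of cells.
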